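# A SHORT PROOF OF THE INTERMITTENT ESTIMATION THEOREM FOR FINITARILY MARKOVIAN PROCESSES WITH EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

Morvai and Weiss showed that, for a finite alphabet finitarily Markovian process whose look back time has an exponential tail, the conditional distribution of the next letter can be estimated at an explicit rate along stopping times of density one. We give a short, self-contained proof for the same stopping times, estimator and rates. It uses no ergodic theorem, no entropy and no recurrence times. Density one follows from a count that is valid for every sequence of letters. The error bound follows from comparing two consecutive time instants. The proof also shows that ergodicity is not needed, and it bounds the number of skipped instants.

*Keywords:* nonparametric estimation, stationary processes, memory words

*Classification:* 62G05, 60G25, 60G10

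## 1. INTRODUCTION

This note is about predicting the next letter of an unknown stationary process from the letters $X_0,\dots,X_t$ seen so far. A **memory word** is a word after which the law of the next letter does not depend on the earlier past. A process is finitarily Markovian if its past almost surely ends in a memory word, and the length of the shortest such word is the **look back time**. In **intermittent estimation** the observer may decline to predict when the data are insufficient. One wants this to be rare, and one wants an almost sure error bound at the other instants.

Morvai and Weiss [10] achieved both aims when the look back time has an exponential tail. At time $t$ their scheme takes roughly the last $c\log t$ letters and looks for about $t^{1-\gamma}$ earlier occurrences of this word. If it finds them, it reports the empirical distribution of the letters that followed. Their main result, Theorem 4.1 of [10], gives a rate for the error and says that the scheme reports on a set of times of density one.

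Their proof, the only one known to us, has two parts. Density one is deduced from an entropy bound on recurrence times, due to Morvai, Yakowitz and Algoet [7, Theorem 2], and from Maker's generalized ergodic theorem [5]. The error is controlled through an auxiliary estimator, which uses the infinite past and a word of random length. This part rests on the conditional independence of the letters following the past occurrences of a memory word. That fact is stated in [10] without proof, and it needs one, because occurrences counted backwards from the present are not stopping times. It is proved in [8, Lemma 1] by splitting according to a recurrence time, shifting each piece, summing, and factoring along the forward recurrence times. For renewal processes there is a shorter argument for density one [9, Section 3], but it applies the ergodic theorem to fixed words, whereas here the words grow with $t$.

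We replace these ingredients by one observation. For each word, keep the list of the letters that have followed it so far. *The list gains a letter when the word occurs, and otherwise it does not change.* So a word can occur at most $J$ times while its list has fewer than $J$ letters, and this gives density one. Moreover, when we compare the list at times $t$ and $t+1$, everything cancels outside the event that the word occurs at $t$. This bounds the law of the end of the list by a product measure. We then finish as in [10], with Hoeffding's inequality and the Borel–Cantelli lemma.

These devices are familiar in other settings. Lists of successors are classical in the statistics of Markov chains, cf. Billingsley [1]. Kearns and Singh [4] use a pigeonhole count of visits to insufficiently sampled states. The cancellation is a finite sample form of the balance behind the invariance of induced measures (Kakutani [3]) and the rate conservation law (Miyazawa [6]). Our contribution is to show that they suffice for the theorem of [10].

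Section 2 recalls the class of processes. Section 3 treats the stopping times, and Section 4 proves the main theorem. Section 5 deduces the result on conditional expectations. The Appendix proves the case of Hoeffding's inequality that we use. The negative result in [10, Section 6] is independent of the main theorem and is not treated here.

## 2. CLASSES OF PROCESSES

Let $\{X_n\}_{n=-\infty}^{\infty}$ be a stationary process with values in a finite alphabet $\mathcal X$, and write $X_m^n=(X_m,\dots,X_n)$. Juxtaposition of words means concatenation, and $\log$ is to base 2. For a word $w$ of length $k$ put $p(w)=P(X_1^k=w)$; the empty word has probability one. If $p(w)>0$, put $p(x|w)=p(wx)/p(w)$. The following definitions are those of [10].

**Definition 2.1.** A possibly empty word $w$ with $p(w)>0$ is a memory word if $p(x|zw)=p(x|w)$ for every word $z$ and letter $x$ with $p(zwx)>0$. The set of memory words is denoted by $\mathcal W$.

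If $w\in\mathcal W$ and $p(zw)>0$, then $p(x|zw)=p(x|w)$ holds for all $x$, since two probability vectors that agree on the support of one of them are equal. In particular $zw\in\mathcal W$. Also, if $B$ is an event determined by $X_0^t$ on which $X_0^t$ ends with $w$, then summing over the values of $X_0^t$ gives

$$P(B,\ X_{t+1}=x)=P(B)\,p(x|w). \tag{1}$$

**Definition 2.2.** The look back time is $\tau=\inf\{k\ge0: X_{-k+1}^0\in\mathcal W\}$. A stationary ergodic process is finitarily Markovian if $\tau<\infty$ almost surely. For $0<R<1$, it belongs to $FMEXPTAIL(R)$ if in addition there is a $0<\rho<R$ such that $P(\tau>k)\le\rho^k$ for all large $k$.

Left extensions of memory words are memory words whenever they have positive probability. Hence, by stationarity,

$$P(X_{t-k+1}^t\notin\mathcal W)\le P(\tau>k). \tag{2}$$

## 3. THE STOPPING TIMES

Fix $c>0$ and $0<\gamma<1$. For $t,k\ge1$ put

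$$k_t=\max\{\lfloor c\log t\rfloor,1\},\qquad J_k=\left\lceil 2^{k(1-\gamma)/c}\right\rceil,\qquad V_t=X_{t-k_t+1}^t.$$

Say that a word $w$ of length $k\ge1$ *occurs at* $t$ if $t\ge k-1$ and $X_{t-k+1}^t=w$. Define the **list** $L_t(w)$ by taking $L_0(w)$ empty and

$$L_{t+1}(w)=\begin{cases}L_t(w)\,X_{t+1}&\text{if $w$ occurs at $t$,}\\ L_t(w)&\text{otherwise.}\end{cases} \tag{3}$$

Thus $L_t(w)$ consists of the letters that follow $w$ within $X_0^t$, in their order of appearance.

Call a time $t\ge1$ *active* if $k_t<t$ and $L_t(V_t)$ has at least $J_{k_t}$ letters. This depends only on $X_0^t$. Let $\lambda_1<\lambda_2<\cdots$ be the active times. They are exactly the stopping times of [10], where the condition on the list is written as $\zeta_{J_{k_t}}^{(k_t,t)}\ge k_t-1$.

**Theorem 3.1.** Suppose that $c\log|\mathcal X|<\gamma$, so that $\beta=1-\gamma+c\log|\mathcal X|$ lies in $(0,1)$. There is a constant $C=C(c,\gamma,|\mathcal X|)$ such that, for every sequence of letters, all the $\lambda_n$ are finite and

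$$0\le\lambda_n-n\le C\lambda_n^{\beta}.$$

In particular $\lambda_n/n\to1$.

*Proof.* Fix a word $w$ of length $k$. Each inactive time $t>k_t$ with $V_t=w$ finds fewer than $J_k$ letters in the list of $w$, and by (3) it adds one. So there are at most $J_k$ such times. The number $t_0$ of times with $t\le k_t$ is finite and depends only on $c$. Hence the number of inactive times in $[1,N]$ is at most

$$t_0+\sum_{k=1}^{k_N}|\mathcal X|^kJ_k\ \le\ t_0+2\sum_{k=1}^{k_N}2^{k\beta/c}\ \le\ CN^\beta,$$

because the last sum is geometric and $k_N\le c\log N+1$. Since $\beta<1$, there are infinitely many active times. Now take $N=\lambda_n$. □

## 4. ESTIMATING THE CONDITIONAL DISTRIBUTION

Let $f_u(x)$ be the relative frequency of the letter $x$ in a nonempty word $u$. At an active time $t$, the estimator of [10] is

$$\hat p(x|X_0^t)=f_u(x),\qquad\text{where $u$ consists of the last $J_{k_t}$ letters of $L_t(V_t)$.}$$

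**Theorem 4.1.** (Morvai and Weiss [10]) Let $c>0$ and $0<\gamma<1$ satisfy $c\log|\mathcal X|<\gamma$. Let $\{X_n\}$ belong to $FMEXPTAIL(2^{-1/c})$, and let the numbers $\epsilon_m>0$ satisfy

$$\sum_{m=1}^\infty e^{-\epsilon_m^2J_{k_m}/2}<\infty.$$

Then almost surely $\lambda_n/n\to1$ and, for all large $n$,

$$\max_{x\in\mathcal X}\left|\hat p(x|X_0^{\lambda_n})-P(X_{\lambda_n+1}=x|X_0^{\lambda_n})\right|<\epsilon_{\lambda_n}.$$

The next inequality takes the place of the independence lemma [8, Lemma 1].

**Lemma 4.2.** Let $w$ be a memory word of length $k\ge1$ for a stationary process, and let $t\ge k-1$. Then for every word $u=u_1\cdots u_j$,

$$P\big(w\text{ occurs at }t,\ L_t(w)\text{ ends with }u\big)\le p(w)\prod_{i=1}^jp(u_i|w).$$

*Proof.* Let $A$ be the event that $w$ occurs at $t$, and let $E_s(u)$ be the event that $L_s(w)$ ends with $u$. For empty $u$ both sides equal $p(w)$. We pass from $u$ to $ux$, where $x$ is a letter.

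The list of the letters that follow $w$ within $X_1^{t+1}$ is a suffix of $L_{t+1}(w)$, and by stationarity it has the law of $L_t(w)$. Therefore

$$P(E_t(ux))\le P(E_{t+1}(ux)).$$

By (3), these two events coincide outside $A$. Subtract the probability of that common part, and then use (3) and (1):

$$\begin{aligned}
P(A\cap E_t(ux))&\le P(A\cap E_{t+1}(ux))\\
&=P(A\cap E_t(u),\ X_{t+1}=x)\\
&=P(A\cap E_t(u))\,p(x|w).
\end{aligned}$$

The lemma follows by induction on the length of $u$. □

*Proof of Theorem 4.1.* The first assertion is contained in Theorem 3.1. For the second, fix $t$ with $k_t<t$ and write $J=J_{k_t}$. Let $B_t$ be the event that $t$ is active and

$$\max_{x\in\mathcal X}\left|\hat p(x|X_0^t)-P(X_{t+1}=x|X_0^t)\right|\ge\epsilon_t.$$

Let $w$ be a memory word of length $k_t$. By (1), on $\{V_t=w\}$ the conditional probability above equals $p(x|w)$ almost surely. So on $B_t\cap\{V_t=w\}$ the list $L_t(w)$ almost surely ends with a word from

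$$D_w=\left\{u\in\mathcal X^J:\ \max_x|f_u(x)-p(x|w)|\ge\epsilon_t\right\}.$$

Lemma 4.2 and Hoeffding's inequality (Lemma 6.1) give

$$P(B_t,\ V_t=w)\le p(w)\sum_{u\in D_w}\prod_{i=1}^Jp(u_i|w)\le p(w)\cdot2|\mathcal X|e^{-2\epsilon_t^2J}.$$

Sum over these $w$, whose probabilities add up to at most one, and use (2) for the event $V_t\notin\mathcal W$. This gives

$$P(B_t)\le 2|\mathcal X|e^{-2\epsilon_t^2J_{k_t}}+P(\tau>k_t). \tag{4}$$

The first term is summable in $t$ by hypothesis. For some $0<\rho<2^{-1/c}$ and all large $t$, the second is at most $\rho^{c\log t-1}=\rho^{-1}t^{c\log\rho}$, which is summable because $c\log\rho<-1$. By the Borel–Cantelli lemma, almost surely only finitely many $B_t$ occur.

Finally, the event $\{\lambda_n=t\}$ is determined by $X_0^t$, so on this event $P(X_{\lambda_n+1}=x|X_0^{\lambda_n})=P(X_{t+1}=x|X_0^t)$ almost surely. Since $\lambda_n$ is active and $\lambda_n\ge n$, the theorem follows. □

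**Remark 4.3.** The bound (4) holds for every stationary process on $\mathcal X$. For large $t$ we have $\{\tau>k_t\}=\{2^{\tau/c}>t\}$. So, with $c\log|\mathcal X|<\gamma$ as before, the conclusion of Theorem 4.1 holds without ergodicity under the weaker assumptions

$$E\,2^{\tau/c}<\infty,\qquad\sum_{m=1}^\infty e^{-2\epsilon_m^2J_{k_m}}<\infty.$$

Since $J_{k_m}\ge2^{-(1-\gamma)/c}m^{1-\gamma}$, we also recover the polynomial rates of [10].

**Corollary 4.4.** Let $c$, $\gamma$ and $\{X_n\}$ be as in Theorem 4.1. If $\epsilon>0$, $\delta>0$ and $2\delta+\gamma<1$, then the conclusion of that theorem holds with $\epsilon_m=\epsilon m^{-\delta}$.

## 5. ESTIMATING THE CONDITIONAL EXPECTATION

Let $s:\mathcal X\to\mathbb R$ be a function that is not identically zero, and put

$$\hat E(X_0^{\lambda_n})=\sum_{x\in\mathcal X}s(x)\,\hat p(x|X_0^{\lambda_n}).$$

**Theorem 5.1.** (Morvai and Weiss [10]) Under the assumptions of Theorem 4.1, almost surely, for all large $n$,

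$$\left|\hat E(X_0^{\lambda_n})-E\big(s(X_{\lambda_n+1})\,|\,X_0^{\lambda_n}\big)\right|<|\mathcal X|\max_{x\in\mathcal X}|s(x)|\;\epsilon_{\lambda_n}.$$

*Proof.* The difference equals $\sum_xs(x)\big(\hat p(x|X_0^{\lambda_n})-P(X_{\lambda_n+1}=x|X_0^{\lambda_n})\big)$. Apply Theorem 4.1 to each term. □

## 6. APPENDIX

We use Hoeffding's inequality only for independent indicators. The standard proof is included for completeness.

**Lemma 6.1.** (Hoeffding [2]) Let $U$ be a word of $J\ge1$ independent letters with common distribution $q$ on $\mathcal X$. Then for every $\epsilon>0$,

$$P\left(\max_x|f_U(x)-q(x)|\ge\epsilon\right)\le2|\mathcal X|e^{-2\epsilon^2J}.$$

*Proof.* Fix $x$, put $a=q(x)$, and let $\psi(\theta)=\ln(1-a+ae^\theta)-a\theta$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(\theta)=b(1-b)\le1/4$, where $b=ae^\theta/(1-a+ae^\theta)$. Hence

$$E\,e^{\theta J(f_U(x)-a)}=e^{J\psi(\theta)}\le e^{J\theta^2/8}.$$

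Markov's inequality with $\theta=\pm4\epsilon$ bounds each of the two tails by $e^{-2\epsilon^2J}$. Sum over $x$. □
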